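# Greedy Learning Without Girth: A Maximum Principle and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm of Netrapalli, Banerjee, Sanghavi and Shakkottai builds the neighborhood of a node by repeatedly adding the variable that most reduces its conditional entropy. It never removes a variable, so a single wrong choice is fatal. Its guarantee for Ising models of degree $D$ requires couplings below $\frac{\log 2}{2D}$ and girth above $2^{15}D^2$. We ask how much the girth contributes, and show that in the worst case it contributes nothing to leading order. For every prescribed girth, the largest coupling up to which the algorithm makes no mistakes is $(1+o(1))/D$, uniformly in the girth. For ferromagnets it lies between $1/D$ and $\operatorname{artanh}\frac1{D-4}$.

The ferromagnetic result follows from a new inequality: at width at most one, conditional mutual information is a subharmonic function on the graph. A second argument covers weakly interacting pairwise models with arbitrary signs and alphabets. For fixed degree, the unmodified algorithm needs $O(\beta^{-2}\log p)$ samples in these regimes, where $\beta$ is the weakest interaction. This order is optimal.

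## 1 Introduction

A natural way to find the neighbors of a node $i$ in a Markov random field is to select the variable most informative about $X_i$, condition on it, and repeat. On a tree, the data processing inequality ensures that no distant node beats the neighbor through which it is reached. On a graph with cycles, the same inequality only compares a distant node with all the neighbors *jointly*. A distant node can collect information along many paths and beat each neighbor separately.

Netrapalli et al. (2012) exhibit this failure on a graph with many four-cycles. They exclude it by combining two hypotheses, correlation decay and large girth. This suggests a trade-off, in which longer cycles allow stronger interactions. Our question is what that trade-off is: **given the degree and the girth, how strong can the interactions be before the greedy rule makes a mistake?**

We find that there is almost no trade-off. Below coupling $1/D$ the rule makes no mistake on any ferromagnet, however many short cycles it has. At coupling $1/D+O(1/D^2)$ it fails on graphs of arbitrarily large girth. The first statement rests on the inequality
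$$I(X_i;X_u\mid X_A)\le\sum_v\theta_{uv}\,I(X_i;X_v\mid X_A),$$
which we prove for ferromagnets at every node $u$ whose couplings and absolute field sum to at most one. It gives a maximum principle: no node behind a cut is more informative than the best *single* node of the cut.

Section 2 fixes notation, and Section 3 states the threshold theorem. Section 4 gives the counter-example and the guarantee for general pairwise models. Section 5 proves the inequality above and treats Ising models. Section 6 lists what remains open. The longer proofs are in the Appendix.

### 1.1 Related Work

The closest result is the Ising theorem of Netrapalli et al. (2012). It assumes zero field, $\beta<|\theta_{uv}|<\frac{\log2}{2D}$ and girth exceeding $2^{15}D^2$, and it uses order $\beta^{-8}\log p$ samples for fixed $D$. Theorem 5 below covers all of these models with no girth hypothesis and order $\beta^{-2}\log p$ samples.

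Later work handles short cycles in two ways. The first is to let the greedy phase make mistakes and then repair them by backward steps or pruning (Jalali et al., 2011; Ray et al., 2015; Bresler, 2015; Hamilton et al., 2017; Bresler et al., 2019). The second is to fit a parametric model (Vuffray et al., 2016; Klivans and Meka, 2017). Both approaches yield algorithms that work at every temperature. We do not enlarge the class of learnable models. We determine when the forward rule needs no repair, and we know of no earlier sharp threshold for this.

For linear regression, exactness of forward selection is governed by an irrepresentability condition (Tropp, 2004; Zhang, 2009). For ferromagnets with equal couplings, Bento and Montanari (2011) show that thresholding correlations works when $\tanh\theta<1/(2D)$ and can fail when $\theta>K/D$, for a constant $K$. Our counter-example borrows their idea of using long-range order on locally tree-like graphs.

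Our inequality resembles the mean-field bound for zero-field correlations (Griffiths, 1967; see also Simon, 1980). Here conditioning creates fields of both signs, and mutual information is no longer a function of the correlation alone. Strong data processing inequalities for networks (Polyanskiy and Wu, 2017) compare a node with its parents jointly, whereas we need a comparison with a single node. For general models we use the contraction method of Dobrushin, in the form of Föllmer's (1982) covariance estimate.

## 2 Preliminaries

Let $G=(V,E)$ have $p$ nodes, neighborhoods $N(i)$ and maximum degree at most $D$. Logarithms are natural. A *pairwise model* on a finite alphabet $\mathcal X$ is
$$P(x)\propto\exp\Big(\sum_v\phi_v(x_v)+\sum_{\{u,v\}\in E}\phi_{uv}(x_u,x_v)\Big).$$
The *strength* of an edge is
$$J_{uv}=\tfrac14\max_{a,a',b,b'}\big|\phi_{uv}(a,b)-\phi_{uv}(a',b)-\phi_{uv}(a,b')+\phi_{uv}(a',b')\big|,$$
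and $J_{uv}=0$ for non-edges. We assume $0<\beta\le J_{uv}\le\gamma$ on edges. By moving terms into the node potentials, we can make $\phi_{uv}$ vanish whenever either argument equals a fixed symbol. Changing one argument then changes $\phi_{uv}$ by at most $4J_{uv}$.

The model is *$\eta$-bounded* if $P(x_v\mid x_{V\setminus v})\ge\eta$ for all $v$ and $x$. This forces $|\mathcal X|\le1/\eta$.

An *Ising model* has $\mathcal X=\{-1,1\}$, $\phi_v=h_vx_v$ and $\phi_{uv}=\theta_{uv}x_ux_v$, so that $J_{uv}=|\theta_{uv}|$. Its *width* is $\max_u(|h_u|+\sum_v|\theta_{uv}|)$. If the width is at most one, the model is $\eta$-bounded with $\eta=1/(1+e^2)$. It is a *ferromagnet* if all $\theta_{uv}\ge0$; the fields may have either sign. Conditioning a ferromagnet on some of its spins gives another ferromagnet.

Besides Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, we use three known results.

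**Proposition 1** (FKG inequality; Fortuin et al., 1971). *In a ferromagnet, any two coordinatewise nondecreasing functions have nonnegative covariance.*

**Proposition 2** (Agrawal, 2020, Theorem I.3). *If $\widehat Q$ is the empirical law of $n$ independent samples from a law $Q$ on $k$ points, then $\mathbb E\exp(t\,\mathrm{KL}(\widehat Q\|Q))\le(1-t/n)^{-(k-1)}$ for $0\le t<n$.*

**Proposition 3** (Montanari et al., 2012, Theorem 2.4). *Let $(k-1)\tanh\theta>1$. Consider zero-field ferromagnets with all couplings $\theta$ on $k$-regular graphs whose girth tends to infinity. For each fixed radius, the law of the spins in the ball around a uniformly random node converges in probability to the corresponding marginal of $\frac12(\nu_++\nu_-)$. Here $\nu_\pm$ are the plus and minus Gibbs measures on the $k$-regular tree.*

## 3 The Threshold of GreedyAlgorithm$(\epsilon)$

For a target node $i$ and a set $A\subseteq V\setminus\{i\}$, write
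$$I_A(v)=I(X_i;X_v\mid X_A)=H(X_i\mid X_A)-H(X_i\mid X_A,X_v).$$
Let $\widehat I_A(v)$ be the same quantity for the empirical law of $n$ independent samples.

We study the algorithm of Netrapalli et al. without modification. For each $i$ it starts from $A=\emptyset$ and finds a node $v\notin A\cup\{i\}$ maximizing $\widehat I_A(v)$. If $\widehat I_A(v)>\epsilon/2$, it adds $v$ to $A$ and repeats. Otherwise it returns $A$.

**Definition 1.** The algorithm is *exact* on a model if, for some $\epsilon>0$, running it with the true entropies returns $N(i)$ for every $i$, however ties are broken. Let $\theta^*(D,g)$ be the supremum of those $\gamma$ for which it is exact on every zero-field Ising model with degree at most $D$, girth at least $g$ and all $|\theta_{uv}|\le\gamma$. Define $\theta^*_+(D,g)$ in the same way for ferromagnets.

Clearly $\theta^*\le\theta^*_+$. The following theorem answers our question.

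**Theorem 1.** *There is an absolute constant $C$ such that, for all $D\ge6$ and all $g\ge3$,*
$$\frac1D\le\theta_+^*(D,g)\le\operatorname{artanh}\frac1{D-4},\qquad \theta^*(D,g)\ge\frac{\max\{\frac12,\;1-CD^{-1/5}\}}{D}.$$
*The lower bounds hold for every $D\ge1$. In particular, both thresholds equal $(1+o(1))/D$ as $D\to\infty$, uniformly in $g$.*

The proof is assembled at the end of Section 5.

## 4 Sufficient Conditions for General Pairwise Models

We first show that large girth does not prevent mistakes. We then isolate a property that does, and establish it for weakly interacting models on arbitrary graphs.

### 4.1 Large Girth and Neighbor Dominance

**Proposition 4.** *For every $D\ge6$ and every $g$, there is a zero-field ferromagnet with degree at most $D$, girth at least $g$ and couplings at most $\operatorname{artanh}\frac1{D-4}$, which has a node $i$ and a node $u\notin N(i)\cup\{i\}$ such that*
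$$I(X_i;X_u)>\max_{j\in N(i)}I(X_i;X_j).$$
*The values of its couplings depend only on $D$.*

The construction, given in the Appendix, starts from a slightly supercritical regular graph of large girth. Its global phase acts as a hidden spin adjacent to every node. In effect, this spin closes the four-cycles that the girth was meant to exclude.

On this model the first iteration at $i$ either stops or selects a non-neighbor. The same happens with probability tending to one as $n\to\infty$. The following property rules this out.

**Assumption 1 (Neighbor dominance with parameters $\epsilon>0$ and $\rho\in[0,1)$).** For every $i$ and every $A\subsetneq N(i)$, the number $I_A^*=\max_{j\in N(i)\setminus A}I_A(j)$ satisfies
$$I_A^*\ge\epsilon\qquad\text{and}\qquad I_A(u)\le\rho I_A^*\quad\text{for all }u\notin N(i)\cup\{i\}.$$

### 4.2 Guarantees for the Recovery of a General Pairwise Model

**Theorem 2.** *For each $\eta>0$ there are $c,C>0$ with the following property. Consider an $\eta$-bounded pairwise model on any graph, with*
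$$\max_u\sum_vJ_{uv}\le\lambda<1\qquad\text{and}\qquad\gamma\le c(1-\lambda)^5.$$
*Then GreedyAlgorithm$(\eta^2\beta^2/32)$ recovers $G$ with probability at least $1-\delta$, provided*
$$n\ge C\,\frac{|\mathcal X|^D+\log(p/\delta)}{(1-\lambda)^2\beta^2}.$$

The proof has two parts. Lemma 3 concerns the true entropies and is proved in the Appendix. Lemma 4 passes to samples.

**Lemma 3.** *Under the hypotheses of Theorem 2, Assumption 1 holds with $\epsilon=\eta^2\beta^2/32$ and $\rho=(1+\lambda)/2$.*

**Lemma 4.** *Suppose an $\eta$-bounded model satisfies Assumption 1. Then the algorithm is exact on it. Moreover, GreedyAlgorithm$(\epsilon)$ recovers $G$ with probability at least $1-\delta$ if*
$$n\ge C\,\frac{|\mathcal X|^D+\log(p/\delta)}{(1-\rho)^2\epsilon},$$
*where $C$ depends only on $\eta$.*

**Proof.** All constants depend only on $\eta$. We first show that the square root of mutual information is stable under perturbations.

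For a law $Q$ on $\mathcal X^2$, let $\Phi(Q)$ be its mutual information. Let $\mathcal K_r$ be the convex set of laws with all entries at least $r$. The Hessian of $\Phi$ is bounded on $\mathcal K_{\eta^2/4}$. Hence, for $Q\in\mathcal K_{\eta^2/2}$, a unit vector $e$ with zero sum, and $|s|\le\eta^2/4$,
$$0\le\Phi(Q+se)\le\Phi(Q)+s\,\partial_e\Phi(Q)+Cs^2.$$
Since $\Phi\le\log|\mathcal X|$, we may take $s=\pm c\sqrt{\Phi(Q)}$. This gives $|\partial_e\Phi(Q)|\le C\sqrt{\Phi(Q)}$, which also holds when $\Phi(Q)=0$ because $Q$ is then a minimum. So $\sqrt\Phi$ is Lipschitz on $\mathcal K_{\eta^2/2}$.

A law outside $\mathcal K_{\eta^2/2}$ is at distance at least $\eta^2/2$ from $\mathcal K_{\eta^2}$, and $\Phi$ is bounded. With Pinsker's inequality, it follows that for all $Q\in\mathcal K_{\eta^2}$ and all laws $Q'$,
$$\big|\sqrt{\Phi(Q')}-\sqrt{\Phi(Q)}\big|\le C\sqrt{\mathrm{KL}(Q'\|Q)}.\tag{1}$$

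Fix $i$, $A\subseteq N(i)$ and $v\notin A\cup\{i\}$. Let $Q_y\in\mathcal K_{\eta^2}$ be the law of $(X_i,X_v)$ given $X_A=y$. Then $\sqrt{I_A(v)}$ is the Euclidean norm of the vector $\big(\sqrt{P(y)\Phi(Q_y)}\big)_y$, and likewise for the empirical law. By the triangle inequality and (1),
$$\Big|\sqrt{\widehat I_A(v)}-\sqrt{I_A(v)}\Big|\le C\Big(\sum_y\widehat P(y)\,\mathrm{KL}(\widehat Q_y\|Q_y)\Big)^{1/2}+C\Big(\sum_y\Big(\sqrt{\widehat P(y)}-\sqrt{P(y)}\Big)^2\Big)^{1/2}.$$
The last sum is at most the divergence of the empirical law of $X_A$ from its true law. By the chain rule, both sums are therefore at most the corresponding divergence for $(X_A,X_i,X_v)$.

Apply Proposition 2 with $t=n/2$, Markov's inequality, and a union bound over the at most $p^22^D$ triples $(i,A,v)$. With probability at least $1-\delta$, all these divergences are at most $C(|\mathcal X|^D+\log(p/\delta))/n$. For the stated $n$, every square root is then estimated to within $(1-\rho)\sqrt\epsilon/5$.

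On this event we follow the iterations at $i$. Suppose the current set is $A\subsetneq N(i)$. In square roots, the true score of the best neighbor exceeds that of every non-neighbor by at least
$$(1-\sqrt\rho)\sqrt\epsilon\ge(1-\rho)\sqrt\epsilon/2.$$
This is more than twice the error, so a neighbor is selected. Its empirical score is at least $(4/5)^2\epsilon>\epsilon/2$, so it is added.

Once $A=N(i)$, all true scores vanish. The empirical scores are then at most $\epsilon/25$, and the algorithm stops. The same induction with zero error proves exactness. ∎

**Proof of Theorem 2.** Combine Lemmas 3 and 4. ∎

**Remark 1.** The condition $\lambda<1$ cannot be relaxed to any larger constant, however weak the individual edges are. As $D\to\infty$, the models of Proposition 4 have $\gamma\to0$ and width at most $D\operatorname{artanh}\frac1{D-4}\to1$. The restriction to pairwise models is also needed: under $P\propto e^{\theta x_1x_2x_3}$, all first-round scores are zero.

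## 5 Guarantees for the Recovery of an Ising Model

For Ising models we can dispense with the requirement that each edge be weak. For ferromagnets we can do so all the way up to width one.

**Theorem 5.** *Consider an Ising model of width at most $\lambda$ on any graph, with $|\theta_{uv}|\ge\beta$ on edges. Suppose that either*

*(a) the model is a ferromagnet and $\lambda<1$, or*

*(b) the signs are arbitrary and $\lambda\le1/2$.*

*Then GreedyAlgorithm$(\beta^2/30)$ recovers $G$ with probability at least $1-\delta$, provided*
$$n\ge C\,\frac{2^D+\log(p/\delta)}{(1-\lambda)^2\beta^2},$$
*where $C$ is an absolute constant.*

By Remark 1, the constant $1$ in (a) is optimal. Every algorithm needs order $\beta^{-2}\log p$ samples (Santhanam and Wainwright, 2012). So for fixed $\lambda$ and $\delta$, the sample bound has the optimal order whenever $2^D\le\log p$.

We verify Assumption 1 for case (a) in Section 5.1 and for case (b) in Section 5.2.

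### 5.1 A Maximum Principle for Ferromagnets

The idea is to compare $X_u$ with the spin of a randomly chosen neighbor of $u$. Although $X_u$ responds to all its neighbors at once, it turns out to be the less informative of the two.

**Proposition 5.** *In a ferromagnet, let $u\notin A\cup\{i\}$ satisfy $|h_u|+\sum_v\theta_{uv}\le1$. Then*
$$I(X_i;X_u\mid X_A)\le\sum_v\theta_{uv}\,I(X_i;X_v\mid X_A).\tag{2}$$
*No bound is required on the other couplings or fields.*

**Proof.** Let $S=h_u+\sum_v\theta_{uv}X_v$, which lies in $[-1,1]$. Independently of $X$, draw a label $L$ that equals $v$ with probability $\theta_{uv}$ and equals $*$ with the remaining probability $w\ge|h_u|$. If $L=v$, put $Z=X_v$. If $L=*$, let $Z$ be an independent sign with mean $h_u/w$. Since $L$ is independent of $X$,
$$I(X_i;Z\mid X_A)\le I(X_i;Z,L\mid X_A)=\sum_v\theta_{uv}I_A(v).$$
It therefore suffices to prove $H(X_i\mid X_u)\ge H(X_i\mid Z)$ under each conditioning $X_A=x_A$. We fix such a conditioning and omit it from the notation. If $Z$ is constant, then $S$ is constant, so $X_u$ is independent of $X_i$ and the claim is trivial. Assume otherwise.

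For $s=\pm1$,
$$\mathbb P(Z=s\mid X_{V\setminus u})=\frac{1+sS}2,\qquad\mathbb P(X_u=s\mid X_{V\setminus u})=\frac{1+\tanh(sS)}2.$$
Hence the law of $X_{V\setminus u}$ given $Z=s$ is its law given $X_u=s$, reweighted by $r(sS)$, where
$$r(y)=\frac{1+y}{1+\tanh y}=\frac{(1+y)(1+e^{-2y})}2.$$
This function is nonnegative on $[-1,1]$. It is nondecreasing, because
$$r'(y)=\tfrac12\big(1-(1+2y)e^{-2y}\big)\ge0.$$

Given $X_u=s$, the remaining spins form a ferromagnet. The functions $sX_i$ and $r(sS)$ are both nondecreasing if $s=1$, and both nonincreasing if $s=-1$. By Proposition 1, the reweighting can only increase the mean of $sX_i$. Thus
$$\mathbb E[X_i\mid Z=-1]\le\mathbb E[X_i\mid X_u=-1]\le\mathbb E[X_i\mid X_u=1]\le\mathbb E[X_i\mid Z=1],$$
where the middle inequality is Proposition 1 again.

So the random variables $\mathbb E[X_i\mid X_u]$ and $\mathbb E[X_i\mid Z]$ have the same mean, and the second takes its values at the endpoints of an interval containing the values of the first. The entropy of a sign is a concave function of its mean, so it lies above its chord over this interval. Taking expectations gives $H(X_i\mid X_u)\ge H(X_i\mid Z)$. ∎

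**Corollary 1 (Maximum principle).** *In a ferromagnet of width at most $\lambda<1$, suppose a nonempty set $T\subseteq V\setminus\{i,u\}$ separates $u$ from $i$. Then, for every $A\subseteq V\setminus\{i\}$,*
$$I_A(u)\le\lambda\max_{v\in T}I_A(v).$$

**Proof.** Let $W$ be the component of $u$ in $G\setminus T$. It does not contain $i$, and all neighbors of its nodes lie in $W\cup T$. Nodes of $A$ have score zero, and the other nodes of $W$ satisfy (2). Hence
$$\max_WI_A\le\lambda\max\big\{\max_WI_A,\ \max_TI_A\big\}.$$
Since $\lambda<1$, the claim follows. ∎

**Lemma 6.** *A ferromagnet of width at most $\lambda<1$ satisfies Assumption 1 with $\epsilon=\beta^2/30$ and $\rho=\lambda$.*

**Proof.** The bound on non-neighbors is Corollary 1 with $T=N(i)$.

For the lower bound, fix $j\in N(i)\setminus A$ and $x_A$. Let $\mathbb E_\pm$ denote expectation given $X_A=x_A$ and $X_i=\pm1$, and put $S'=h_j+\sum_{v\ne i}\theta_{jv}X_v$. Then $\mathbb E_\pm X_j=\mathbb E_\pm\tanh(S'\pm\theta_{ij})$. By Proposition 1,
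$$\mathbb E_+X_j-\mathbb E_-X_j\ge\mathbb E_-\big[\tanh(S'+\theta_{ij})-\tanh(S'-\theta_{ij})\big]\ge2\theta_{ij}\operatorname{sech}^2(1).$$
Also $\operatorname{Var}(X_i\mid x_A)\ge\operatorname{sech}^2(1)$. Pinsker's inequality now gives
$$I(X_i;X_j\mid X_A=x_A)\ge\tfrac18\operatorname{Var}(X_i\mid x_A)\,(\mathbb E_+X_j-\mathbb E_-X_j)^2\ge\tfrac12\operatorname{sech}^6(1)\,\theta_{ij}^2\ge\beta^2/30.$$
Averaging over $x_A$ completes the proof. ∎

**Remark 2.** The proof of Proposition 5 uses only the concavity of entropy. So (2) and Corollary 1 also hold for the reduction in any other concave impurity of $X_i$, such as the Gini index.

**Remark 3.** Corollary 1 also applies when some nodes are hidden. Let $T$ be the set of observed nodes joined to $i$ by a path whose interior is hidden. This set separates $i$ from all other observed nodes. So with true entropies, the algorithm run on the observed nodes selects only members of $T$.

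### 5.2 Couplings of Arbitrary Sign

Without monotonicity we linearize $\tanh$ and bound the remainder. This gives the following lemma, proved in the Appendix.

**Lemma 7.** *An Ising model of width at most $1/2$ satisfies Assumption 1 with $\epsilon=\beta^2/30$ and $\rho=2/3$.*

**Proof of Theorem 5.** Combine Lemma 4 with Lemma 6 or Lemma 7. ∎

**Proof of Theorem 1.** The upper bound is Proposition 4. A zero-field model with all $|\theta_{uv}|\le\gamma$ has width at most $D\gamma$. So Lemmas 4, 6 and 7 give $\theta_+^*\ge1/D$ and $\theta^*\ge1/(2D)$.

For the remaining bound, take $c$ from Theorem 2 with $\eta=1/(1+e^2)$, and put $\kappa=(cD)^{-1/5}$. We may assume $\kappa<1$. If all $|\theta_{uv}|\le(1-\kappa)/D$, then the width is at most $1-\kappa$ and every edge has strength at most $1/D=c\kappa^5$. Lemmas 3 and 4 give $\theta^*\ge(1-\kappa)/D$. ∎

## 6 Discussion

The worst-case threshold for the greedy rule is set by the total interaction at a node, with critical value one. For ferromagnets, no girth assumption moves the critical coupling by more than $O(D^{-2})$. Two finer questions remain open.

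The first is the exact value of $\theta_+^*(D,3)$. Take the graph $K_{2,D}$ of Netrapalli et al., with $D\ge3$ and hubs $i$ and $u$. Give the edges at $u$ coupling $\operatorname{artanh}t$, and the edges at $i$ a small coupling $\alpha$. To first order in $\alpha$, the correlation of $X_i$ with $X_u$ is $\alpha Dt$, and with a neighbor it is $\alpha(1+(D-1)t^2)$. The former is larger exactly when $(D-1)t>1$. So $\theta_+^*(D,3)$ lies between $1/D$ and the tree uniqueness threshold $\operatorname{artanh}\frac1{D-1}$, and we do not know whether it equals the latter.

The second is whether Theorem 5(a) holds for arbitrary signs. We have proved this when the width is at most $1/2$, and up to constants when the individual edges are weak.

## Appendix

**Proof of Proposition 4.** Put $k=D-1$, $t=1/(D-4)$ and $\theta=\operatorname{artanh}t$. Then $(k-1)t=1+\frac2{D-4}>1$.

*The phase.* We use standard facts about the plus measure $\nu_+$ on the $k$-regular tree (Georgii, 2011, Chapters 7 and 12). It is tail trivial, and each spin has mean $m=\tanh(k\operatorname{artanh}(t\zeta))$, where $\zeta\in(0,1)$ solves
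$$\operatorname{artanh}\zeta=(k-1)\operatorname{artanh}(t\zeta).$$
In particular $m\ge\zeta$. The power series of $\operatorname{artanh}$ gives
$$1+\frac2{D-4}\le\frac{\operatorname{artanh}\zeta}\zeta\le1+\frac{\zeta^2}{3(1-\zeta^2)}.$$
Hence $m^2\ge\zeta^2\ge6/(D+2)$, and so
$$(D+1)m^2/4>1.\tag{3}$$

*The base graph.* Define the *ideal law* of $Dk+1$ spins as follows: draw a uniform sign $\tau$, and then draw the spins independently with mean $m\tau$.

By tail triviality, we can choose $Dk+1$ nodes of the tree, each far from the previous ones, whose law under $\frac12(\nu_++\nu_-)$ is arbitrarily close to the ideal law. Regular graphs of arbitrarily large girth exist. So Proposition 3 gives a $k$-regular graph $\Gamma$ of girth at least $g$, with couplings $\theta$, that has $Dk+1$ *marked* nodes at pairwise distance at least $g$ whose joint law is arbitrarily close to the ideal law.

*The construction.* Call one marked node $u$, and split the others into $D$ groups of size $k$. Add new nodes $j_1,\dots,j_D$, and join $j_l$ to every node of the $l$-th group with coupling $\theta'$. Add a node $i$, and join it to every $j_l$ with coupling $\alpha$.

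All degrees are at most $D$. The new edges form a tree whose leaves are marked nodes. A cycle that uses a new edge must therefore contain a path in $\Gamma$ between two distinct marked nodes. So the girth is at least $g$.

*The correlations.* The joint law of the new and marked spins is obtained by multiplying the law of the marked spins in $\Gamma$ by the new edge factors and normalizing. This operation is continuous. It thus suffices to choose $\theta',\alpha\in(0,\theta]$ that give a strict inequality under the ideal law.

Under that law, summing out the $l$-th group leaves a coupling $k\operatorname{artanh}(m\tanh\theta')$ between $X_{j_l}$ and $\tau$. At $\theta'=\theta$ this is at least $\operatorname{artanh}m$, since $m\ge\zeta$. Choose $\theta'\in(0,\theta)$ to make it equal to $\operatorname{artanh}(m/2)$.

At $\alpha=0$, the spins $X_u,X_{j_1},\dots,X_{j_D}$ are independent given $\tau$, with means $m\tau,\ m\tau/2,\dots,m\tau/2$. The spin $X_i$ is uniform and independent of them. Therefore
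$$\frac{d}{d\alpha}\mathbb E[X_iX_v]\Big|_{\alpha=0}=\sum_l\mathbb E[X_{j_l}X_v]=\begin{cases}Dm^2/2,&v=u,\\ 1+(D-1)m^2/4,&v\in N(i).\end{cases}$$
By (3), the first value is larger. So for a small $\alpha>0$ depending only on $D$, we have $\mathbb E[X_iX_u]>\mathbb E[X_iX_{j_l}]>0$ for all $l$. The mutual information of two uniform signs is strictly increasing in their absolute correlation, which completes the proof. ∎

The two remaining proofs use a form of Föllmer's estimate in which one of the oscillations is averaged. Write $\operatorname{osc}_v(f;x)$ for the range (maximum minus minimum) of $f$ as the coordinate $x_v$ varies, and put $\operatorname{osc}_vf=\max_x\operatorname{osc}_v(f;x)$. Write $\mathbb E_v$ for conditional expectation given all coordinates except $v$.

**Lemma 8.** *Consider a pairwise model on a node set $U$. For every function $f$ there is a function $F$ such that $f-\mathbb Ef=\sum_v(F-\mathbb E_vF)$ and*
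$$\operatorname{osc}_vF\le\operatorname{osc}_vf+\sum_wJ_{vw}\operatorname{osc}_wF\qquad(v\in U).\tag{4}$$
*Moreover, for every function $\psi$,*
$$|\operatorname{Cov}(f,\psi)|\le\tfrac14\sum_v\operatorname{osc}_vF\cdot\mathbb E\operatorname{osc}_v(\psi;X).\tag{5}$$

**Proof.** The operator $\sum_v(\mathrm{Id}-\mathbb E_v)$ is self-adjoint, and its kernel consists of the constants. So $F$ exists.

Changing $x_v$ tilts the conditional law at $w\ne v$ by an exponent whose range is at most $4J_{vw}$. By Hoeffding's lemma, the divergence between the two laws is at most $2J_{vw}^2$. Their total variation distance is thus at most $J_{vw}$. It follows that
$$\operatorname{osc}_v(\mathbb E_wF)\le\operatorname{osc}_vF+J_{vw}\operatorname{osc}_wF\qquad(w\ne v),$$
while $\operatorname{osc}_v(\mathbb E_vF)=0$. Applying $\operatorname{osc}_v$ to the identity $|U|F=f-\mathbb Ef+\sum_w\mathbb E_wF$ gives (4).

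Finally, $\operatorname{Cov}(f,\psi)=\sum_v\mathbb E\operatorname{Cov}(F,\psi\mid X_{U\setminus v})$. A standard deviation is at most half the range, which gives (5). ∎

**Proof of Lemma 3.** Constants, including those in $O(\cdot)$, depend only on $\eta$ and not on $c\le1/4$. Fix $i$ and $A\subsetneq N(i)$, and put
$$\kappa=1-\lambda,\qquad\sigma=\sqrt{\gamma/\kappa},\qquad B=\max_{j\in N(i)\setminus A}J_{ij}.$$
The hypothesis gives $\sigma\le\sqrt c\,\kappa^2\le1/2$. Both $\gamma$ and $B/\kappa$ are at most $\sigma^2\le\sigma$.

Fix $x_A$ and a symbol $a$. Let $\mu$ be the law of the variables on $U=V\setminus A$ given $X_A=x_A$, and let $\nu=\mu(\cdot\mid X_i=a)$. Write $\mu_v,\nu_v$ for their marginals, and put
$$k_v=\sqrt{\mathrm{KL}(\nu_v\|\mu_v)/2}.$$

*Step 1: the effect of observing $X_i$.* Apply Lemma 8 to $\mu$ and $f=\mathbf 1\{x_i=a\}/\mu_i(a)$. Let $b=\max_{v\ne i}\operatorname{osc}_vF$. By (4),
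$$\operatorname{osc}_iF\le1/\eta+b,\qquad b\le B\operatorname{osc}_iF+\lambda b.$$
Since $B/\kappa\le1/2$, these give $\operatorname{osc}_iF\le2/\eta$ and $b\le2B/(\eta\kappa)$. Now $\operatorname{Cov}_\mu(f,\psi)=\mathbb E_\nu\psi-\mathbb E_\mu\psi$, so (5) gives
$$|\mathbb E_\nu\psi-\mathbb E_\mu\psi|\le C\,\mathbb E_\mu\Big[\operatorname{osc}_i(\psi;X)+\frac B\kappa\sum_{v\ne i}\operatorname{osc}_v(\psi;X)\Big].\tag{6}$$
In particular, $\nu_u-\mu_u=O(B/\kappa)$ for $u\ne i$.

*Step 2: linearization at a node.* Fix $u\in U\setminus\{i\}$. Define the local field $Y\in\mathbb R^{\mathcal X}$ by
$$Y_s=\phi_u(s)+\sum_{v\in N(u)}\phi_{uv}(s,X_v).$$
Under both $\mu$ and $\nu$, the law of $X_u$ given the other variables is $\operatorname{sm}(Y)$, where $\operatorname{sm}(y)_s=e^{y_s}/\sum_{s'}e^{y_{s'}}$.

We have $\operatorname{osc}_vY_s\le4J_{uv}$. Apply Lemma 8 with $f=\psi=Y_s$. By (4), all oscillations of the resulting $F$ are at most $4\gamma/\kappa$. By (5), $\operatorname{Var}_\mu Y_s\le4\sigma^2$.

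Put $\bar Y=\mathbb E_\mu Y$ and $q=\operatorname{sm}(\bar Y)$. Then $\mu_u=q+O(\sigma)$. Also $q_s\ge\eta$, by Jensen's inequality and the concavity of $\log\operatorname{sm}(\cdot)_s$. Let $M=\operatorname{diag}(q)-qq^{\mathsf T}$ be the Jacobian of $\operatorname{sm}$ at $\bar Y$, and define the remainder
$$R=\operatorname{sm}(Y)-q-M(Y-\bar Y).$$
The second derivatives of $\operatorname{sm}$ are bounded, so
$$\operatorname{osc}_v(R_s;x)\le CJ_{uv}\big(\|Y(x)-\bar Y\|_2+\gamma\big).$$
Hence $\mathbb E_\mu\operatorname{osc}_v(R_s;X)\le CJ_{uv}\sigma$. Apply (6) to $R_s$, using $J_{ui}\le B$ and $\sum_vJ_{uv}\le1$. This yields
$$\nu_u-\mu_u=M\Delta+O(\sigma B/\kappa),\qquad\text{where }\Delta=\mathbb E_\nu Y-\mathbb E_\mu Y.\tag{7}$$

By Taylor's theorem,
$$4k_u^2=\sum_s\frac{(\nu_u(s)-\mu_u(s))^2}{\xi_s}$$
for some $\xi_s$ between $\mu_u(s)$ and $\nu_u(s)$. These satisfy $\xi_s\ge\eta$ and $\xi_s=q_s+O(\sigma)$. Replacing $\xi_s$ by $q_s$ therefore changes $k_u$ by $O(\sigma B/\kappa)$. Moreover, $\sum_s(M\Delta)_s^2/q_s$ is the variance of $\Delta_s$ for $s\sim q$. Writing $\operatorname{sd}_q$ for the corresponding standard deviation, we obtain from (7)
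$$k_u=\tfrac12\operatorname{sd}_q(\Delta)+O(\sigma B/\kappa).\tag{8}$$

*Step 3: an approximate form of (2).* Write $\Delta=\sum_{v\in U}\Delta^v$, where
$$\Delta^v_s=\sum_{s'}\phi_{uv}(s,s')\big(\nu_v(s')-\mu_v(s')\big)$$
for $v\in N(u)$, and $\Delta^v=0$ otherwise. The range of $\Delta^v$ is at most $4J_{uv}\mathrm{TV}(\nu_v,\mu_v)\le4J_{uv}k_v$. Hence $\frac12\operatorname{sd}_q(\Delta^v)\le J_{uv}k_v$.

Put $z_u=\frac12\operatorname{sd}_q(\Delta^i)$. Since $\operatorname{sd}_q$ is a seminorm, (8) gives
$$|k_u-z_u|\le\sum_{v\in U\setminus\{i\}}J_{uv}k_v+C\sqrt c\,\kappa B.\tag{9}$$
If $u\notin N(i)$, then $z_u=0$.

Now take $u=j$, where $j\in N(i)\setminus A$ has $J_{ij}=B$. Then $\Delta^i_s=\phi_{ji}(s,a)-\mathbb E_\mu\phi_{ji}(s,X_i)$. By the definition of $J_{ij}$, there are two values of $a$ whose vectors $\Delta^i$ differ by a vector of range $4B$. For one of them $\Delta^i$ has range at least $2B$, and then $z_j\ge\sqrt\eta\,B/2$. This value of $a$ has $\mu_i$-probability at least $\eta$.

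*Step 4: averaging.* Let $\|\cdot\|$ be the $L^2$ norm when $(x_A,a)$ is drawn from the law of $(X_A,X_i)$. Then $\|k_v\|^2=I_A(v)/2$ and $\|z_j\|\ge\eta B/2$. Put $K=\max_{v\in U\setminus\{i\}}\|k_v\|$. Inequality (9) at $j$ and Minkowski's inequality give
$$\eta B/2\le2K+C\sqrt c\,B.$$
So $K\ge\eta B/8$ if $c$ is small enough. For a non-neighbor $u$, inequality (9) then gives
$$\|k_u\|\le\lambda K+C\sqrt c\,\kappa\cdot\frac{8K}\eta\le(1-\kappa/2)K,$$
after decreasing $c$ if necessary.

The maximum $K$ is therefore attained at a neighbor. Thus $I_A^*=2K^2\ge\eta^2\beta^2/32$, and $I_A(u)\le(1-\kappa/2)I_A^*$ for every non-neighbor $u$. ∎

**Proof of Lemma 7.** Fix $i$, $A\subsetneq N(i)$ and $x_A$, and let $B=\max_{j\in N(i)\setminus A}|\theta_{ij}|$. Let $\mathbb E_\pm$ refer to the models on $U=V\setminus(A\cup\{i\})$ obtained by conditioning on $X_A=x_A$ and $X_i=\pm1$. Write $\mathbb E_v^\pm$ for their single-site conditional expectations, and put
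$$d_v=\tfrac12|\mathbb E_+X_v-\mathbb E_-X_v|.$$

Given a function $f$, take $F$ from Lemma 8 for the minus model. Summing (4) over $v$ gives $\sum_v\operatorname{osc}_vF\le2\sum_v\operatorname{osc}_vf$. The single-site conditional laws of the two models at $v$ differ by at most $|\theta_{iv}|\le B$ in total variation. Hence
$$|\mathbb E_+f-\mathbb E_-f|=\Big|\sum_v\mathbb E_+\big[\mathbb E_v^+F-\mathbb E_v^-F\big]\Big|\le2B\sum_v\operatorname{osc}_vf.\tag{10}$$

For $u\in U$, put $S'=h_u+\sum_{v\ne i}\theta_{uv}X_v$. Then
$$\mathbb E_+X_u-\mathbb E_-X_u=\mathbb E_+\big[\tanh(S'+\theta_{ui})-\tanh(S'-\theta_{ui})\big]+(\mathbb E_+-\mathbb E_-)\tanh(S'-\theta_{ui}).$$
Let $2z_u$ be the absolute value of the first term on the right. On $[-\frac12,\frac12]$ we have $0.78\le\tanh'\le1$. So $z_u\ge0.78|\theta_{ui}|$, and $z_u=0$ for non-neighbors of $i$.

In the second term, write $\tanh y=0.89y+e(y)$, where $|e'|\le0.11$ on $[-\frac12,\frac12]$. The oscillations of $e(S'-\theta_{ui})$ sum to at most $0.22\sum_v|\theta_{uv}|\le0.11$. By (10),
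$$|d_u-z_u|\le0.89\sum_{v\in U}|\theta_{uv}|\,d_v+0.11B.\tag{11}$$

For functions of $x_A$, use the norm $\|d\|^2=\mathbb E[\operatorname{Var}(X_i\mid X_A)\,d(X_A)^2]$, and put $\omega=\|1\|\ge\operatorname{sech}\frac12\ge0.88$. The negative entropy of a sign with mean $m$ has second derivative $1/(1-m^2)$. This lies in $[1,1.28]$ for $|m|\le\tanh\frac12$. Therefore
$$\tfrac12\|d_v\|^2\le I_A(v)\le\tfrac{1.28}2\|d_v\|^2.$$

Let $K=\max_{v\in U}\|d_v\|$. At a neighbor attaining $B$, inequality (11) gives $0.67B\omega\le1.445K$, so $B\omega\le2.16K$. At a non-neighbor $u$, it gives
$$\|d_u\|\le0.445K+0.11B\omega\le0.69K.$$
So $K$ is attained at a neighbor, and
$$I_A^*\ge\frac{K^2}2\ge\frac{B^2}2\Big(\frac{0.88}{2.16}\Big)^2\ge\frac{\beta^2}{30}.$$
Finally, $I_A(u)\le1.28\,(0.69)^2\,I_A^*\le\frac23I_A^*$ for every non-neighbor $u$. ∎
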